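\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of a Certificate\\ in the Convex Hull Membership Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the convex hull membership (CHM) problem, a learner samples $K$ distributions to decide whether a given point lies in the convex hull of their means. In one dimension, an optimal test also finds a short certificate of its answer. We determine what a certificate costs in dimension $d$, for Gaussian arms at high confidence. A separating hyperplane multiplies the optimal sample complexity by exactly $d$ in the worst case. A set of at most $m$ arms whose hull contains the point multiplies it by $(1+o(1))/(1-(d/m)^{2/d})$ in the worst case, as $m/d\to\infty$ and uniformly in $d$. This formula is correct up to constants for all $m\ge(2+\eta)d$, and the price is infinite for $m<2d$. In particular, a test that is within a factor two of optimal may have to keep sampling $2^{d/2+o(d)}$ arms, and this many always suffice. The main tool is a sparsification theorem for sums of positive parts of linear functions, whose size is linear in the dimension and nearly linear in the asymmetry of the sum.
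\end{abstract}

\section{Introduction}

Pure exploration in multi-armed bandits asks how many adaptively chosen samples are needed to answer a question about unknown distributions. When the error probability $\delta$ is small, the answer is typically $T^*\ln(1/\delta)$, where the characteristic time $T^*$ is determined by a game between the learner and an adversary \cite{chernoff,gk}. The solution of this game shows which arms deserve samples, and so guides the design of algorithms.

We consider the convex hull membership (CHM) problem, where the question is whether a point $\gamma\in\R^d$ lies in the convex hull of the means of $K$ arms. It was introduced by Niss, Sun and Tewari \cite{nst} to decide whether a collection of data sources can be mixed into a representative data set. Qiao and Tewari \cite{qt} solved the game for $d=1$. If $\gamma$ is inside the hull, only the two extreme arms need to be sampled. If it is outside, each arm is compared with $\gamma$ separately. Their Thompson-CHM algorithm is built on these two facts. They conjecture that higher dimensions behave in the same way, and propose to show this by projecting the means onto a line.

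The two facts say that in one dimension \emph{the cheapest way to decide membership is to verify a short certificate}. Short certificates exist in every dimension. A point outside the hull is separated from it by a hyperplane. By Steinitz's theorem, an interior point is interior to the hull of at most $2d$ means. A user often needs the certificate itself: it names a few sources that are enough, or a direction in which all sources are biased. We ask how many more samples are needed to certify the answer than to find it.

Our contribution has three parts.
\begin{itemize}
\item We identify the optimal asymptotic sample complexities of deciding and of certifying membership for Gaussian arms in $\R^d$. In the infeasible case, their worst-case ratio is exactly $d$ (Theorems~\ref{thm:lb}--\ref{thm:out}).
\item Our main result (Theorem~\ref{thm:main}) treats the feasible case. For certificates with at most $m$ arms, the worst-case ratio is
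\[
\Gamma(d,m)=\frac{1+o(1)}{1-(d/m)^{2/d}}\qquad\text{as } m/d\to\infty,\text{ uniformly in } d .
\]
The formula gives the right order for all $m\ge(2+\eta)d$. Thus $3d$ arms cost a factor $\Theta(d)$, however large $K$ is. A constant factor requires exponentially many arms, even when no certificate is requested. The two-arm structure behind Thompson-CHM therefore has no analog with polynomially many arms.
\item We prove a sparsification theorem for sums of functions $\ip{a}{\cdot}_+$ (Theorem~\ref{thm:sparse}). It has no logarithmic factor in the dimension, and it has the optimal exponent in the asymmetry of the sum. The sharp constant above depends on both features.
\end{itemize}

\section{Related Work}

\textbf{Feasibility testing:} The one-dimensional theory in \cite{qt} combines the test for the lowest mean \cite{kkg} with top-two sampling \cite{russo}. For $d\ge2$, it restricts the optimal allocation to the vertices of the hull and leaves the weights undetermined. The policies in \cite{nst} declare infeasibility when a hyperplane separates the target from all confidence regions. Their feasible lower bound, for Bernoulli arms, is stated through a best subset of one or two arms. Feasibility of linear programs under linear bandit feedback is studied in \cite{ggss}. None of these works compares deciding with certifying in higher dimensions. Our Theorems~\ref{thm:lb} and~\ref{thm:alg} adapt known ideas, namely the lower bound for multiple correct answers \cite{dk} and exploration followed by verification \cite{karnin}. We include them to give the ratios their statistical meaning.

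\textbf{Quantitative Steinitz theorems:} B\'ar\'any, Katchalski and Pach \cite{bkp} asked how large a ball is retained by $2d$ vertices of a polytope that contains the unit ball. Polynomial bounds, with $2d$ or $O(d)$ vertices or in the dual form, appear in \cite{braz,in,ivanov}. A bound on this radius alone does not determine our ratio, because the samples must also be divided among the chosen arms.

\textbf{Sparsification:} Talagrand \cite{tal} showed that a sum of functions $|\ip a\cdot|$ on $\R^D$ can be approximated using $O(D\log D)$ terms. Reis and Rothvoss \cite{rr} removed the logarithm. We build on their observation that the volume of a Minkowski difference is convex in the length of each segment. For sums of $\ip a\cdot_+$, the necessary size grows with the asymmetry, and the sampling bounds in \cite{mmr,mo} carry logarithmic factors in the dimension. We also borrow the idea of bounding the support of a penalized optimum by a second-order condition, which Friedland \cite{fried} uses for spectral sparsification under linear constraints.

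\section{Problem Setup and Formulation}

Each pull of arm $i\in[K]$ returns an independent sample from $\mathcal N(\mu_i,I_d)$, and $\gamma=0$. An affine change of coordinates reduces any $\gamma$ and any known common nonsingular covariance to this case. We write $|\cdot|$ for the Euclidean norm, $y_\pm=\max(\pm y,0)$, and $N_i(t)$ for the number of pulls of arm $i$ up to time $t$.

\begin{definition}[feasibility]
The instance $\bm\mu=(\mu_1,\dots,\mu_K)$ is \emph{feasible} if $0\in\Conv(\bm\mu)$ and \emph{infeasible} otherwise. It is \emph{strictly feasible} if $0$ is an interior point of $\Conv(\bm\mu)$.
\end{definition}

A strategy samples adaptively, stops at a time $\tau$, and returns a \emph{claim}, which is a set of instances asserted to contain $\bm\mu$. For $S\subseteq[K]$ and a unit vector $u$, let
\[
A_S=\{\bm\lambda:0\in\Conv(\lambda_i:i\in S)\},\qquad
A_u=\{\bm\lambda:\ip u{\lambda_i}>0\text{ for all }i\},
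\]
and let $A_{\rm out}$ be the complement of $A_{[K]}$. To \emph{decide}, or to \emph{certify with $m$ arms}, is to return a claim from, respectively,
\[
\cA_{\rm dec}=\{A_{[K]},A_{\rm out}\},\qquad
\cA_m=\{A_S:1\le|S|\le m\}\cup\{A_u:|u|=1\}.
\]

\begin{definition}[$\delta$-correctness]
A strategy is $\delta$-correct if, for every $\bm\mu$, the probability that it stops and returns a claim not containing $\bm\mu$ is at most $\delta$.
\end{definition}

For $\bm n\in\R_+^K$ put $\|\bm\lambda\|_{\bm n}^2=\sum_in_i|\lambda_i|^2$. We call $\bm n$ \emph{admissible} for $(\bm\mu,A)$ if $\|\bm\lambda-\bm\mu\|_{\bm n}^2\ge2$ for all $\bm\lambda\notin A$. Let $T(\bm\mu,A)$ be the infimum of $\sum_in_i$ over admissible $\bm n$, with $\inf\emptyset=\infty$, and let $T(\bm\mu,\cA)=\inf_{A\in\cA}T(\bm\mu,A)$. We will compare
\[
T^*(\bm\mu)=T(\bm\mu,\cA_{\rm dec})\qquad\text{and}\qquad T_m(\bm\mu)=T(\bm\mu,\cA_m)\ge T^*(\bm\mu).
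\]

\section{A General Lower Bound}

We first show that these quantities bound the sample complexity from below, and we make them explicit. All proofs of theorems are in the appendix.

\begin{theorem}\label{thm:lb}
Let $\cA$ be $\cA_{\rm dec}$ or $\cA_m$. Every family of $\delta$-correct strategies with claims in $\cA$ satisfies $\liminf_{\delta\to0}\E_{\bm\mu}[\tau]/\ln(1/\delta)\ge T(\bm\mu,\cA)$. Moreover,
\begin{align}
T(\bm\mu,A_S)&=\inf\Big\{\sum_{i\in S}n_i:\ n_i\ge0,\ \sum_{i\in S}n_i\ip{\mu_i}u_+^2\ge2|u|^2\ \text{ for all }u\in\R^d\Big\},\label{eq:TS}\\
T(\bm\mu,A_{\rm out})&=\inf\Big\{\sum_in_i:\ n_i>0,\ \Big|\sum_i\alpha_i\mu_i\Big|^2\ge2\sum_i\frac{\alpha_i^2}{n_i}\ \text{ for all }\bm\alpha\in\R_+^K\Big\},\label{eq:Tout}\\
T(\bm\mu,A_u)&=\sum_i\frac2{\ip{\mu_i}u_+^2}.\label{eq:Tu}
\end{align}
\end{theorem}

For $d=1$ we recover the Gaussian characteristic time of \cite{qt}, and $T_2=T^*$. For $d\ge2$, the infeasible characteristic time is given in \cite[Section 6.2]{qt} as $\sum_i2/|\mu_i|^2$. That expression is a valid lower bound, but it is not the value of the game, because the adversary can move several means at once. For the two means $(\pm1,\varepsilon)$ it is at most $4$, whereas shifting both means by $(0,-\varepsilon)$ shows that $T^*\ge2/\varepsilon^2$.

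\section{Algorithm}

Algorithm~\ref{alg} attains the lower bound for both tasks. It works in independent rounds.

\subsection{Stopping rule}
A round selects a claim $A$ and sample sizes $\bm N$ such that every instance outside $A$ is far from a pilot estimate $\hat{\bm\mu}$ in $\|\cdot\|_{\bm N}$. The claim is returned if fresh empirical means are close to $\hat{\bm\mu}$ in the same norm. This rule pools the evidence from all arms.

\subsection{Sampling rule}
The sample sizes follow a nearly optimal allocation for $\hat{\bm\mu}$. If the selected claim is $A_S$, only the arms in $S$ need more than the pilot samples.

\begin{algorithm}[ht]
\caption{Explore and verify}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} risk $\delta$, family of claims $\cA$.
\FOR{$j=1,2,\dots$}
\STATE Set $\ell=\ln(1/\delta)+j$ and $R=\sqrt{Kd}+\sqrt{2\ell}+\ell^{1/3}$.
\STATE Pull each arm $\lceil\sqrt\ell\,\rceil$ times, and let $\hat{\bm\mu}$ be the means of these samples.
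\IF{$T(\hat{\bm\mu},\cA)\le\ell$}
\STATE Choose $A\in\cA$ and $\bm n$ admissible for $(\hat{\bm\mu},A)$ with $\sum_in_i\le T(\hat{\bm\mu},\cA)+1/\ell$.
\STATE Draw $N_i=\lceil R^2n_i/2\rceil$ new samples from each arm $i$, with means $\bar{\bm\mu}$.
\STATE \textbf{if} $\|\bar{\bm\mu}-\hat{\bm\mu}\|_{\bm N}<\ell^{1/3}$ \textbf{then return} $A$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\cA$ be $\cA_{\rm dec}$ or $\cA_m$. Algorithm~\ref{alg} is $\delta$-correct. If $T(\bm\mu,\cA)<\infty$, then $\E_{\bm\mu}[\tau]$ is finite and $\E_{\bm\mu}[\tau]/\ln(1/\delta)\to T(\bm\mu,\cA)$ as $\delta\to0$.
\end{theorem}

Hence $T_m(\bm\mu)/T^*(\bm\mu)$ is the exact asymptotic cost of asking for a certificate on the instance $\bm\mu$.

\section{The Price of a Certificate}

\subsection{The infeasible case}

\begin{theorem}\label{thm:out}
Every infeasible $\bm\mu$ satisfies $T_m(\bm\mu)\le d\,T^*(\bm\mu)$. Equality holds when the means form an orthonormal basis of $\R^d$.
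\end{theorem}

A test that proves infeasibility by projecting onto a line, even one chosen from the data, can therefore lose a factor $d$. The same is true of a test that waits until simultaneous confidence regions for the individual arms can be separated from $\gamma$. Both kinds of test produce a separating hyperplane.

\subsection{The feasible case}

Let $\Gamma(d,m)$ be the supremum of $T_m(\bm\mu)/T^*(\bm\mu)$ over all $K$ and all strictly feasible instances in $\R^d$. For $m<2d$ it is infinite, as the means $\pm e_1,\dots,\pm e_d$ show by \eqref{eq:TS}. For $m\ge2d$ define
\[
G(d,m)=\frac1{1-(d/m)^{2/d}},\qquad\text{so that}\qquad \frac d{2\ln(m/d)}\le G(d,m)\le1+\frac d{2\ln(m/d)}.
\]

\begin{theorem}\label{thm:main}
\emph{(i)} For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $d\ge1$ and $m\ge C_\varepsilon d$,
\[
(1-\varepsilon)\,G(d,m)\le\Gamma(d,m)\le(1+\varepsilon)\,G(d,m).
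\]
\emph{(ii)} There are absolute constants $c,C>0$ such that, for all $d\ge1$, $\eta\in(0,1]$ and $m\ge(2+\eta)d$,
\[
c\,G(d,m)\le\Gamma(d,m)\le e^{C/\eta}\,G(d,m).
\]
\end{theorem}

For instance, the price is $\Theta(d)$ with $3d$ arms and $(1+o(1))\,d/(2\ln d)$ with $d^2$ arms. With $e^{\alpha d}$ arms it tends to $1/(1-e^{-2\alpha})$. Since $\Gamma$ is nonincreasing in $m$, we obtain the following.

\begin{corollary}\label{cor:arms}
Fix $B>1$. As $d\to\infty$, the least $m$ with $\Gamma(d,m)\le B$ equals $\big(\frac B{B-1}\big)^{d/2+o(d)}$.
\end{corollary}

This also applies to strategies that only decide. By the change-of-measure inequality of \cite{gk}, on a strictly feasible instance every limit point of $\E_{\bm\mu}[\bm N(\tau)]/\ln(1/\delta)$ is admissible for $A_{[K]}$. If it is supported on $m$ arms, its sum is at least $T_m(\bm\mu)$ by \eqref{eq:TS}. So Corollary~\ref{cor:arms} counts the arms that a test within a factor $B$ of optimal must, in the worst case, sample at the rate $\ln(1/\delta)$.

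The lower bounds in Theorem~\ref{thm:main} come from one short arm together with a cone of very long arms. The long arms are almost free to sample, so the cost depends on how well $m$ of them approximate the cone. The upper bounds say that no instance is asymptotically worse. They rest on the next result.

\begin{theorem}\label{thm:sparse}
Let each of $h_1,\dots,h_N:\R^D\to\R_+$ be a finite sum of functions $\ip a\cdot_+$. Suppose that $h=\sum_jh_j$ satisfies $0<h(-u)\le\kappa h(u)$ for all $u\ne0$. Let $\Lambda:\R^N\to\R^q$ be linear with $q\le2D$, and let $0<\varepsilon\le1/2$. Then there is $x\in\R_+^N$ such that
\[
\Lambda x=\Lambda\bm1,\qquad\sum_jx_jh_j\ge(1-\varepsilon)h,\qquad|\operatorname{supp}x|\le C\,\frac{D\kappa}{\varepsilon^2}\ln^2\frac{2\kappa}\varepsilon ,
\]
where $C$ is an absolute constant.
\end{theorem}

To apply it, we draw $k$ random directions and replace each parabola in \eqref{eq:TS} by $k$ of its tangents, one for each direction. This retains a fraction of about $1-k^{-2/d}$ of the information, and it yields a sum whose asymmetry is of order $k$. Theorem~\ref{thm:sparse} then leaves $dk^{1+o(1)}$ arms. Solving $m=dk^{1+o(1)}$ for $k$ gives $G(d,m)$. In particular, the exponent of $\kappa$ cannot be lowered, since that would contradict the lower bound in Theorem~\ref{thm:main}(i).

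A volume potential as in \cite{rr} is invariant under translations, so it does not detect where the origin lies in an asymmetric body. We tilt the volume by an exponential and minimize over the tilt, as in the entropic barrier \cite{be}. This costs only $D$ degrees of freedom, and it increases our bound on the curvature of the potential by a factor of order $\kappa$.

\subsection{Connection with convex geometry}

The cone construction works over any polytope (Lemma~\ref{lem:cone}). Combined with Theorem~\ref{thm:main}(i) in dimension $n+1$, it shows that the ball is asymptotically the hardest case of the quantitative Steinitz problem with many vertices.

\begin{corollary}
Every polytope in $\R^n$ that contains the unit ball has at most $m$ vertices whose hull contains the concentric ball of radius $(1-o(1))\sqrt{1-(n/m)^{2/n}}$, uniformly as $m/n\to\infty$. The constant $1$ is optimal, by Lemma~\ref{lem:caps}.
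\end{corollary}

\section{Discussion and conclusion}

Deciding and certifying convex hull membership have the same asymptotic cost in one dimension. In dimension $d$, a hyperplane or a set of $3d$ arms can cost a factor of order $d$, and never more. The loss disappears only with exponentially many arms, at the rate given by $G(d,m)$. An optimal extension of Thompson-CHM must therefore pool evidence across arms and allow allocations with very large support.

Our results concern Gaussian arms with a common covariance in the limit $\delta\to0$, and we make no claim of computational efficiency. We also do not determine the order of $\Gamma(d,m)$ when $0\le m-2d=o(d)$.

\appendix
\section{Appendix and Proofs}

We use two classical theorems. Pr\'ekopa's theorem \cite{prekopa} states that marginals of log-concave functions are log-concave. \v Sid\'ak's inequality \cite{sidak} states that the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. We also use the following fact. If $\theta$ is uniform on the unit sphere of $\R^n$, $n\ge2$, then its projection onto the first two coordinates has a uniform angle and an independent length $\varrho$ with
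\begin{equation}\label{eq:sphere}
\Prob(\varrho\ge t)=(1-t^2)^{(n-2)/2},\qquad0\le t<1.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lb}}

We have $\bm\lambda\notin A_S$ exactly when some unit $u$ satisfies $\ip{\lambda_i}u<0$ for all $i\in S$. For fixed $u$, the infimum of $\|\bm\lambda-\bm\mu\|_{\bm n}^2$ is $\sum_{i\in S}n_i\ip{\mu_i}u_+^2$, which gives \eqref{eq:TS}. To leave $A_u$ it suffices to move one arm, which gives \eqref{eq:Tu}. Admissibility for $A_{\rm out}$ forces every $n_i>0$. For nonzero $\bm\alpha\ge0$, the minimum of $\|\bm\lambda-\bm\mu\|_{\bm n}^2$ subject to $\sum_i\alpha_i\lambda_i=0$ is $|\sum_i\alpha_i\mu_i|^2/\sum_i(\alpha_i^2/n_i)$ by Cauchy--Schwarz. This gives \eqref{eq:Tout}.

Let $L=\ln(1/\delta)$, and fix any claim $A$ and any $T<T(\bm\mu,A)$. No $\bm n$ with $\sum_in_i\le T$ is admissible. By compactness, there are $c<1$ and finitely many $\bm\lambda^j\notin A$ such that every such $\bm n$ satisfies $\frac12\|\bm\lambda^j-\bm\mu\|_{\bm n}^2\le c$ for some $j$. Under $\bm\mu$, the log-likelihood ratio of $\bm\mu$ against $\bm\lambda^j$ is
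\[
Z^j_t=\tfrac12\|\bm\lambda^j-\bm\mu\|_{\bm N(t)}^2+M_t^j,
\]
where $M^j$ is a martingale with variance $O(t)$. By Doob's inequality, $\max_j\max_{t\le TL}M^j_t\le(1-c)L/2$ with probability $1-o(1)$. On that event, $\tau\le TL$ implies $Z^j_\tau\le(1+c)L/2$ for some $j$. A change of measure gives
\[
\Prob_{\bm\mu}\big(\tau\le TL,\ A\text{ is returned},\ Z_\tau^j\le(1+c)L/2\big)\le e^{(1+c)L/2}\delta=o(1).
\]
So the probability of returning $A$ by time $TL$ tends to zero. A union bound proves the lower bound for every finite family of claims.

For $\cA_m$, fix $\eta>0$ and cover the sphere by finitely many caps $U$ of radius $\eta/(\eta+\max_i|\mu_i|)$. Replace a returned claim $A_{u'}$ by the weaker claim $A_U=\bigcup_{v\in U}A_v$ for a cap $U\ni u'$. If $u$ is the center of $U$, then moving the single mean $\mu_i$ by $-(\ip{\mu_i}u_++\eta)u$ gives an instance outside $A_U$. Hence $T(\bm\mu,A_U)\ge\sum_i2(\ip{\mu_i}u_++\eta)^{-2}$. As $\eta\downarrow0$, the minimum of this expression over the sphere increases to $\inf_uT(\bm\mu,A_u)$, by compactness. The result follows from the finite case. \qed

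\subsection{Proof of Theorem~\ref{thm:alg}}

Given the pilot samples of a round, $\|\bar{\bm\mu}-\bm\mu\|_{\bm N}$ is the norm of a standard Gaussian vector of dimension at most $Kd$. If $\bm\mu\notin A$, admissibility gives $\|\bm\mu-\hat{\bm\mu}\|_{\bm N}\ge R$. Returning $A$ then requires $\|\bar{\bm\mu}-\bm\mu\|_{\bm N}>\sqrt{Kd}+\sqrt{2\ell}$, which has probability at most $e^{-\ell}=\delta e^{-j}$. Summing over $j$ proves $\delta$-correctness.

Let $T=T(\bm\mu,\cA)<\infty$. The event $\max_i|\hat\mu_i-\mu_i|\le\ell^{-1/5}$ fails with probability $O(\ell^{-2})$. On this event, if $\bm n$ is admissible for $(\bm\mu,A)$, then $\|\bm\lambda-\hat{\bm\mu}\|_{\bm n}\ge\sqrt2-\ell^{-1/5}(\sum_in_i)^{1/2}$ for all $\bm\lambda\notin A$. Therefore $T(\hat{\bm\mu},\cA)\le T+o(1)$ as $\ell\to\infty$. The round then uses at most $(T+o(1))\ell$ samples, and $\|\hat{\bm\mu}-\bm\mu\|_{\bm N}=O(\ell^{3/10})=o(\ell^{1/3})$. A round never uses more than $O(\ell^2)$ samples. So its expected cost is at most $(T+o(1))\ell$, and it returns a claim with probability $1-o(1)$. The rounds are independent, so $\E_{\bm\mu}[\tau]$ is finite and at most $(T+o(1))\ln(1/\delta)$. Theorem~\ref{thm:lb} gives the matching bound. \qed

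\subsection{Proof of Theorem~\ref{thm:out}}

Let $\bm n$ be admissible for $(\bm\mu,A_{\rm out})$, and let $B_i$ be the open ball around $\mu_i$ of radius $r_i=\sqrt{2/(dn_i)}$. Suppose that $0\in\Conv(\bm\lambda)$ for some $\bm\lambda\in\prod_iB_i$. Replace $\bm\lambda$ by the first feasible point on the segment from $\bm\mu$ to $\bm\lambda$. Then $0$ is not interior to $\Conv(\bm\lambda)$. By Carath\'eodory's theorem in a supporting hyperplane, $0$ is in the hull of at most $d$ of the $\lambda_i$. Moving only these arms gives a feasible instance at squared distance less than $d\cdot(2/d)=2$ from $\bm\mu$ in $\|\cdot\|_{\bm n}$. This contradicts admissibility.

Hence $0\notin\Conv(\bigcup_iB_i)$, and some unit $u$ satisfies $\ip{\mu_i}u\ge r_i$ for all $i$. By \eqref{eq:Tu}, $T(\bm\mu,A_u)\le d\sum_in_i$. For $\mu_i=e_i$, $i\le d$, formula \eqref{eq:Tout} gives $T^*=2d$, and \eqref{eq:Tu} gives $T_m=\min_{|u|=1}\sum_i2/(u_i)_+^2=2d^2$. \qed

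\subsection{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

List all summands of all $h_j$, so that $h(u)=\sum_{p=1}^P\ip{a_p}u_+$ with $a_p\ne0$. This is the support function of $M=\sum_p[0,a_p]$. In this subsection $\|z\|=\max_{h(u)=1}\ip zu$ denotes the gauge of $M$. It satisfies $\|-z\|\le\kappa\|z\|$, and $\kappa\ge1$. For $\omega\in\R^P$ and $z\in\R^D$, define
\[
\rho(\omega,z)=\min_{h(u)=1}\Big(\sum_p\omega_p\ip{a_p}u_+-\ip zu\Big).
\]
This function is jointly concave, positively homogeneous, and nondecreasing in $\omega$. Also,
\begin{equation}\label{eq:shift}
\rho(\omega+t\bm1,z)=\rho(\omega,z)+t,\qquad\rho(0,z)=-\|z\|.
\end{equation}
We identify $x\in\R^N$ with the vector $\omega$ that gives weight $x_j$ to each summand of $h_j$. Then $\sum_jx_jh_j\ge\rho(x,0)\,h$.

The first lemma is a tilted form of the separate convexity in \cite{rr}.

\begin{lemma}\label{lem:line}
Let $\psi$ be continuous and nondecreasing with $\psi(-\infty)=0$. Suppose that $W(\omega)=\int\psi(\rho(\omega,z))e^{\ip\xi z}dz$ is finite for all $\omega$. Then, as a function of $\omega_p$ alone, $W$ satisfies $\partial_pW\ge0$ and $\partial_p^2W\ge\ip\xi{a_p}\partial_pW$ in the sense of distributions.
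\end{lemma}

\begin{proof}
Fix $\omega$, $z$ and a level $c$. The condition $\rho(\omega+te_p,z+sa_p)\ge c$ consists of one linear inequality for each $u$. Those with $\ip{a_p}u>0$ give $s\le s_++t$, and those with $\ip{a_p}u<0$ give $s\ge s_-$, where $s_\pm$ do not depend on $t$. The others involve neither $s$ nor $t$. So the set of solutions $s$ is either empty for all $t$, or equals $\{s:s_-\le s\le s_++t\}$ with $s_\pm$ finite.

Let $I(t)$ be the integral of $e^{s\ip\xi{a_p}}$ over this set. In the second case, $I'(t)=e^{(s_++t)\ip\xi{a_p}}\bm1\{s_++t>s_-\}$. Thus $I'\ge0$ and $I''\ge\ip\xi{a_p}I'$. Multiply by $e^{\ip\xi z}$, and integrate over $z\in a_p^\perp$ and against $d\psi(c)$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $h_1,\dots,h_N$ be as in Theorem~\ref{thm:sparse}, and let $\Lambda:\R^N\to\R^q$ be any linear map. If $N\ge\kappa D$ and $N\ge8(q+D+1)$, then there is $x\in[0,2]^N$ with $\Lambda x=\Lambda\bm1$, with at least $N/4$ zero coordinates, and with
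\[
\rho(x,0)\ge1-36\sqrt{\kappa D/N}\,\ln(N/D).
\]
\end{lemma}

\begin{proof}
\emph{The potential.} Put $\beta=\sqrt{DN/\kappa}$ and $\lambda=128D/N$, and let
\[
W(\omega,\xi)=\int_{\R^D}\exp\big(\beta\rho(\omega,z)+\ip\xi z\big)\,dz .
\]
By \eqref{eq:shift} and monotonicity, $|\rho(\omega,z)+\|z\||\le\max_p|\omega_p|$. So $W$ is finite on the bounded open set $\Xi=\{\xi:h(\xi)<\beta\}$. It is infinite outside $\Xi$, because the integrand is then bounded below on a tube around a ray.

Convolve $W$ in $\omega$ with a smooth log-concave probability density supported in $[-1/\beta,1/\beta]^P$, and let $F(\omega,\xi)$ be the logarithm of the result. Then $F$ is smooth on $\R^P\times\Xi$, and $|F-\ln W|\le1$. By Pr\'ekopa's theorem, $F$ is concave in $\omega$. Its Hessian in $\xi$ is a positive definite covariance matrix, and $F\to\infty$ at the boundary of $\Xi$ by Fatou's lemma. Hence
\[
\Phi(\omega)=\min_{\xi\in\Xi}F(\omega,\xi)
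\]
is attained at a unique point. By the implicit function theorem, $\Phi$ is smooth and
\begin{equation}\label{eq:schur}
\nabla^2\Phi=F_{\omega\omega}-F_{\omega\xi}F_{\xi\xi}^{-1}F_{\xi\omega}.
\end{equation}
Let $x$ maximize $\Phi(x)+\frac\lambda2|x-\bm1|^2$ over $\{x\in[0,2]^N:\Lambda x=\Lambda\bm1,\ \sum_jx_j=N\}$, where $|\cdot|$ is the norm of $\R^N$.

\emph{Curvature.} Evaluate all derivatives at $x$ and its minimizing $\xi$. Write $H=-F_{\omega\omega}\succeq0$, $g_p=\partial_pF$ and $c_p=\ip{a_p}{-\xi}_+$. The inequalities of Lemma~\ref{lem:line} are linear in $W$, so they hold pointwise after the convolution. They give $g_p\ge0$ and $H_{pp}\le g_p(g_p+c_p)$. By \eqref{eq:shift}, $\sum_pg_p=\beta$. Also $\sum_pc_p=h(-\xi)\le\kappa\beta$.

Let $\sigma_j^2$ be the value of the quadratic form $H$ on the indicator vector of the summands of $h_j$. The triangle inequality for $H$, followed by Cauchy--Schwarz, gives
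\begin{equation}\label{eq:curv}
\sum_j\sigma_j\le\sum_p\sqrt{g_p(g_p+c_p)}\le\beta\sqrt{2\kappa}=\sqrt\lambda\,N/8.
\end{equation}

\emph{Counting zeros.} Let $E=\{j:0<x_j<2\}$ and $E_1=\{j\in E:\sigma_j\le\sqrt\lambda\}$. Let $V$ be the space of vectors $v\in\R^N$ supported on $E_1$ with $\Lambda v=0$, $\sum_jv_j=0$ and $F_{\xi\omega}v=0$. Then $\dim V\ge|E_1|-(q+D+1)$. For $v\in V$, the points $x\pm tv$ satisfy the constraints when $t$ is small. Maximality and \eqref{eq:schur} therefore give $H(v,v)\ge\lambda|v|^2$. Taking traces,
\[
\lambda\dim V\le\sum_{j\in E_1}\sigma_j^2\le\sqrt\lambda\sum_{j\in E_1}\sigma_j.
\]
Moreover $|E\setminus E_1|\le\sum_{j\in E\setminus E_1}\sigma_j/\sqrt\lambda$. With \eqref{eq:curv}, we get $|E|\le q+D+1+N/8\le N/4$. At most $N/2$ coordinates equal $2$, so at least $N/4$ equal $0$.

\emph{The value.} Let $\rho_*=\rho(x,0)\ge0$, attained at $u_*$ with $h(u_*)=1$. Put $\alpha=D/N$ and $V_0=\int e^{-\beta\|z\|}dz$. We have both $\rho(x,z)\le\rho_*-\ip z{u_*}$ and $\rho(x,z)\le2-\|z\|$. Average these bounds with weights $1-\alpha$ and $\alpha$, and take $\xi=(1-\alpha)\beta u_*\in\Xi$. This gives
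\[
\Phi(x)\le\beta\rho_*+2\alpha\beta+D\ln(1/\alpha)+\ln V_0+1.
\]
Next, $\rho(\bm1,z)=1-\|z\|$, and the even function $\max(\|z\|,\|-z\|)$ lies between $\|z\|$ and $\kappa\|z\|$. Since $\cosh\ip\xi z\ge1$, we have $W(\bm1,\xi)\ge e^\beta\kappa^{-D}V_0$ for every $\xi$. Thus
\[
\Phi(\bm1)\ge\beta-D\ln\kappa+\ln V_0-1.
\]
Maximality gives $\Phi(x)\ge\Phi(\bm1)-\lambda N/2=\Phi(\bm1)-64D$. Since $\beta\le N$, $\kappa\le N/D$ and $\ln(N/D)\ge2$,
\[
\beta(1-\rho_*)\le64D+2D+2D\ln(N/D)+2\le36D\ln(N/D).\qedhere
\]
\end{proof}

To prove Theorem~\ref{thm:sparse}, append to $\Lambda$ the $D$ constraints that preserve the linear function $h(u)-h(-u)$. Let $N_0=CD\kappa\varepsilon^{-2}\ln^2(2\kappa/\varepsilon)$. While more than $N_0$ terms remain, apply Lemma~\ref{lem:step} with $2\kappa$ in place of $\kappa$, absorb the weights into the terms and the constraints, and discard the terms of weight zero. This is permitted for large $C$ as long as the current sum $h'$ satisfies $h'\ge h/2$, because then
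\[
h'(-u)=h'(u)+h(-u)-h(u)\le h'(u)+(\kappa-1)h(u)\le2\kappa h'(u).
\]
Each step multiplies the number of terms by at most $3/4$. The relative losses therefore sum to at most
\[
\sum_{i\ge0}36\sqrt{\frac{2\kappa D}{(4/3)^iN_0}}\,\ln\frac{(4/3)^iN_0}D=O\Big(\sqrt{\frac{\kappa D}{N_0}}\,\ln\frac{N_0}D\Big),
\]
which is at most $\varepsilon$ when $C$ is large. So $h'\ge(1-\varepsilon)h\ge h/2$ throughout. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For $d=1$ we have $\Gamma(1,m)=1$ and $G(1,m)=1/(1-m^{-2})$, so assume $d\ge2$.

For the upper bounds, fix a strictly feasible $\bm\mu$. Let $\bm n$ attain $T^*=T^*(\bm\mu)$ in \eqref{eq:TS}, and put $w_i=n_i/T^*$ and $v_i=\sqrt{T^*/2}\,\mu_i$. Then $\bm w$ is a probability vector and $\sum_iw_i\ip{v_i}u_+^2\ge|u|^2$. To prove $T_m\le T^*/a$, it suffices to find $\bm w'\ge0$ with
\begin{equation}\label{eq:goal}
|\operatorname{supp}\bm w'|\le m,\qquad\sum_iw_i'\le1,\qquad\sum_iw_i'\ip{v_i}u_+^2\ge a|u|^2\ \text{ for all }u.
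\end{equation}
The compact convex set $\{\sum_iw_is_iv_i:s_i\ge0,\ \sum_iw_is_i^2\le1\}$ has support function $(\sum_iw_i\ip{v_i}u_+^2)^{1/2}$, so it contains the unit ball. For each unit vector $\theta$ we can therefore fix $s_i(\theta)\ge0$ with
\begin{equation}\label{eq:rep}
\sum_iw_is_i(\theta)v_i=\theta,\qquad\sum_iw_is_i(\theta)^2\le1.
\end{equation}

\subsubsection{Upper bound in (i)}

\emph{Random directions.} Fix $\varepsilon\in(0,1/8)$. Put $Q=(m/d)^{1-\varepsilon}$, $k=\lceil\pi Q/\varepsilon^2\rceil$, $t_0=\sqrt{1-Q^{-2/d}}$ and $r=(1-\varepsilon)^2t_0$. Concavity of $x\mapsto1-e^{-x}$ gives $r^2\ge(1-\varepsilon)^5/G(d,m)$.

By \eqref{eq:sphere}, a uniform unit vector $\theta$ satisfies $\ip\theta u\ge t_0|u|\cos\varepsilon$ with probability at least $\varepsilon/(\pi Q)$. At least one of $k$ independent copies does so with probability at least $1-e^{-1/\varepsilon}$. Since $(1-e^{-1/\varepsilon})\cos\varepsilon>(1-\varepsilon)^2$, we may round $\theta$ to a fine finite net, multiply it by an independent random sign, and still have
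\begin{equation}\label{eq:max}
\E\max_{l\le k}\ip{\theta_l}u_+\ge r|u|\quad\text{for all }u.
\end{equation}
From now on, $\theta_1,\dots,\theta_k$ are independent with this finitely supported symmetric law.

\emph{Tangents.} Draw $i\sim\bm w$ independently, and let $p_j$ be the probability of the outcome $j=(i,\theta_1,\dots,\theta_k)$. For this outcome, let $b_1\le\dots\le b_k$ be the numbers $s_i(\theta_l)$ in increasing order, and let $b_0=0$. With $y=\ip{v_i}u$, define on $\R^d\times\R$
\[
g_j(u,t)=\sum_{l=1}^k\Big(2(b_l-b_{l-1})y-(b_l^2-b_{l-1}^2)t\Big)_+ .
\]
The $l$th summand is the positive part of $\int_{b_{l-1}}^{b_l}2(y-st)\,ds$. It follows that
\begin{align}
g_j(u,1)&\le y_+^2,\label{eq:g1}\\
g_j(u,t)&\ge2s_i(\theta_l)y_+-s_i(\theta_l)^2|t|\quad\text{for every }l,\label{eq:g2}\\
g_j(-u,-t)&\le2b_ky_-+b_k^2|t|\le\sum_{l=1}^k\big(2s_i(\theta_l)y_-+s_i(\theta_l)^2|t|\big).\label{eq:g3}
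\end{align}
Let $g=\sum_jp_jg_j$. In \eqref{eq:g2}, choose the $l$ that maximizes $\ip{\theta_l}u$. This choice does not depend on $i$. Averaging over $i$ with \eqref{eq:rep}, and then using \eqref{eq:max}, we get
\begin{equation}\label{eq:glow}
g(u,t)\ge2r|u|-|t|.
\end{equation}

\emph{Asymmetry.} For each fixed $l$ we have $\E[s_i(\theta_l)y]=\ip{\E\theta_l}u=0$. So by \eqref{eq:g2},
\[
\E[2s_i(\theta_l)y_-]=\E[2s_i(\theta_l)y_+]\le g(u,t)+|t|.
\]
Now \eqref{eq:g3} gives $g(-u,-t)\le k\,g(u,t)+2k|t|$. Consequently $h(u,t)=\varepsilon|t|+g(u,t)$ satisfies $h(-u,-t)\le(3k/\varepsilon)h(u,t)$. It is positive away from the origin, by $g\ge0$ and \eqref{eq:glow}.

\emph{Sparsification.} Apply Theorem~\ref{thm:sparse} with $D=d+1$ and $\kappa=3k/\varepsilon$ to the terms $h_0=\varepsilon t_++\varepsilon t_-$ and $h_j=p_jg_j$, under the two constraints $x_0=1$ and $\sum_{j\ne0}x_jp_j=1$. The support of $x$ has size $O(dk\varepsilon^{-3}\ln^2(k/\varepsilon))$. By the choice of $k$, this is at most $m$ once $m/d$ exceeds a constant depending only on $\varepsilon$.

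Let $w_i'$ be the sum of $x_jp_j$ over the outcomes $j$ whose arm is $i$. For $|u|=1/r$, \eqref{eq:glow} gives $h(u,1)\ge1$. By \eqref{eq:g1},
\[
\sum_iw'_i\ip{v_i}u_+^2\ge(1-\varepsilon)h(u,1)-\varepsilon\ge1-2\varepsilon .
\]
By homogeneity, \eqref{eq:goal} holds with $a=(1-2\varepsilon)r^2\ge(1-7\varepsilon)/G(d,m)$. Rescaling $\varepsilon$ completes the proof.

\subsubsection{Upper bound in (ii)}

By (i), there is an absolute constant $C_0$ such that $\Gamma\le2G$ for $m\ge C_0d$. For smaller $m$ we have $G\ge d/(2\ln C_0)$. So it suffices to prove $\Gamma(d,m)\le e^{O(1/\eta)}d$. We use greedy deletion, in the manner of subset selection for matrices \cite{ab}.

\begin{lemma}\label{lem:delete}
Let $a_1,\dots,a_N\in\R^d$ be nonzero, with $h(u)=\sum_p\ip{a_p}u_+>0$ for $u\ne0$. For every integer $1\le b\le N-d$, there is a set $S$ of $d+b$ indices such that
\[
\sum_{p\in S}|\ip{a_p}u|\ge3^{-N/b}\sum_{p=1}^N|\ip{a_p}u|\quad\text{for all }u.
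\]
\end{lemma}

\begin{proof}
With $\rho$ and $M$ as in Section~\ref{app:sparse}, let $U(\omega)=\int\rho(\omega,z)_+^b\,dz$. This function is continuous and homogeneous of degree $d+b$. It is log-concave by Pr\'ekopa's theorem, and convex in each coordinate by Lemma~\ref{lem:line}. Where $U>0$, the last two properties force the left and right partial derivatives to agree. Hence the concave function $\ln U$ is differentiable there.

Suppose that $U(\bm1_S)>0$ and $|S|=s>d+b$. By Euler's identity, some $p\in S$ has $\partial_pU(\bm1_S)\le(d+b)U(\bm1_S)/s$. By convexity, $U(\bm1_{S\setminus\{p\}})\ge(1-(d+b)/s)\,U(\bm1_S)$. Start from $U(\bm1)=\vol(M)/\binom{d+b}d$ and delete indices until $|S|=d+b$. Then
\[
U(\bm1_S)\ge\frac{\vol(M)}{\binom N{d+b}\binom{d+b}d}\ge3^{-N}\vol(M).
\]
The integrand vanishes outside $M$, so $\rho(\bm1_S,z)\ge3^{-N/b}$ for some $z$. This means that $\sum_{p\in S}\ip{a_p}u_+-\ip zu\ge3^{-N/b}h(u)$ for all $u$. Add the inequalities for $u$ and $-u$.
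\end{proof}

Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$ and put $c_i=w_i\,\E s_i(\theta)$. By \eqref{eq:rep} and Khintchine's inequality,
\[
\sum_ic_i\le1,\qquad\sum_ic_iv_i=0,\qquad\sum_ic_i\ip{v_i}u_+\ge\E\ip\theta u_+\ge\frac{|u|}{4\sqrt d}.
\]
Apply Theorem~\ref{thm:sparse} with $\kappa=1$ and $\varepsilon=1/2$, preserving $\sum_ic_i$ and $\sum_ic_iv_i$. After replacing $4$ by $8$, we may then assume that the number $N$ of nonzero $c_i$ is at most $C_1d$ for an absolute constant $C_1$. We set $c_i=0$ whenever $v_i=0$.

Put $b=m-2d\ge\eta d$. If $N\le m$, take $\bm w'=\bm c$. Otherwise, apply Lemma~\ref{lem:delete} to the vectors $c_iv_i$ and set $w_i'=c_i$ on $S$. Outside $S$, let $\bm w'$ be a basic optimal solution of the linear program that minimizes $\sum_{i\notin S}w_i'$ subject to $\sum_{i\notin S}w'_iv_i=\sum_{i\notin S}c_iv_i$ and $w_i'\ge0$. It has at most $d$ nonzero entries. In both cases $|\operatorname{supp}\bm w'|\le m$, $\sum_iw_i'\le1$ and $\sum_iw_i'v_i=0$. Therefore
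\[
\Big(\sum_iw_i'\ip{v_i}u_+^2\Big)^{1/2}\ge\sum_iw_i'\ip{v_i}u_+=\frac12\sum_iw_i'|\ip{v_i}u|\ge3^{-C_1/\eta}\frac{|u|}{8\sqrt d}.
\]
This is \eqref{eq:goal} with $1/a=64\cdot9^{C_1/\eta}d$.

\subsubsection{Lower bounds}

\begin{lemma}\label{lem:cone}
Let $X\subset\R^{d-1}$ be a finite set whose hull contains the unit ball, and let $r>0$. Suppose that for every $Y\subseteq X$ with $|Y|\le m$ there is a unit vector $u'$ with $\ip x{u'}\le r$ for all $x\in Y$. Then $\Gamma(d,m)\ge1/r^2$.
\end{lemma}

\begin{proof}
Take the means $\mu_0=(-1/\varepsilon,0)$ and $\mu_x=R\,(1/\varepsilon,x)$ for $x\in X$. For $u=(u_0,u')$, let
\[
J=\ip{\mu_0}u_++R^{-1}\max_x\ip{\mu_x}u_+ .
\]
Then $J\ge\max_x\ip x{u'}\ge|u'|$ and $J\ge|u_0|/\varepsilon$. By Cauchy--Schwarz,
\[
|u|^2\le(1+\varepsilon^2)J^2\le(1+\varepsilon^2)(1+R^{-1})\Big(\ip{\mu_0}u_+^2+R^{-1}\sum_x\ip{\mu_x}u_+^2\Big).
\]
So the instance is strictly feasible, and $T^*\le2(1+\varepsilon^2)(1+1/R)(1+|X|/R)$.

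Given a set $S$ of at most $m$ arms, choose $u'$ for the points of $X$ in $S$, and take $u=(-\varepsilon r,u')$. Then $\ip{\mu_x}u\le0$ for $x\in S$, while $\ip{\mu_0}u=r$ and $|u|\ge1$. By \eqref{eq:TS}, $T_m\ge2/r^2$. Let $R\to\infty$ and $\varepsilon\to0$.
\end{proof}

The next estimates are standard. The first follows Gluskin \cite{gluskin}.

\begin{lemma}\label{lem:caps}
Let $m\ge n$. For any $m$ unit vectors in $\R^n$, some unit vector has inner product at most $r$ with all of them, for either of the choices
\[
r^2=\frac{2\ln\big(16m/(\varepsilon^2n)\big)}{(1-\varepsilon)n}\quad(0<\varepsilon<1),\qquad\qquad r^2=1-m^{-2/(n-2)}\quad(n\ge3).
\]
\end{lemma}

\begin{proof}
Let $Z$ be a standard Gaussian vector and $t^2=2\ln(16m/(\varepsilon^2n))$. By \v Sid\'ak's inequality, all $m$ inner products with $Z$ lie in $[-t,t]$ with probability at least $(1-e^{-t^2/2})^m\ge e^{-\varepsilon^2n/8}$. On the other hand, $\Prob(|Z|^2\le(1-\varepsilon)n)\le e^{-\varepsilon^2n/4}$. So some value of $Z/|Z|$ works for the first choice. For the second, \eqref{eq:sphere} shows that each cap $\{u:\ip xu>r\}$ has measure at most $1/(2m)$, so $m$ of them do not cover the sphere.
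\end{proof}

Apply Lemma~\ref{lem:cone} to fine nets of spheres whose radii decrease to $1$. This gives $\Gamma(d,m)\ge1/r^2$ for both values of $r$ in Lemma~\ref{lem:caps}, with $n=d-1$.

For (ii), the first value with $\varepsilon=1/2$ gives $\Gamma(d,m)\ge d/(64\ln(m/d))$ whenever $m\ge2d$. Since also $\Gamma\ge1$, we have $\Gamma\ge G/33$.

For (i), it suffices to show that $\liminf\Gamma/G\ge1$ along every sequence with $m/d\to\infty$. After passing to a subsequence, one of three cases holds.
\begin{itemize}
\item The dimension $d$ is bounded. Then $G\to1$ and $\Gamma\ge1$.
\item We have $d\to\infty$ and $\ln(m/d)\le\sqrt d$. Then $G=(1+o(1))\,d/(2\ln(m/d))$. The first value of $r$ gives $\liminf\Gamma/G\ge1-\varepsilon$ for every $\varepsilon$.
\item We have $d\to\infty$ and $\ln(m/d)>\sqrt d$. Then $\frac{2\ln m}{d-3}=(1+o(1))\frac{2\ln(m/d)}d$. By concavity of $1-e^{-x}$, the second value satisfies $r^2\le(1+o(1))/G$.
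\end{itemize}
This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
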